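# Downlink Weighted Sum-Rate Maximization in Polynomial Time for a Fixed Number of Cells and Antennas

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study weighted sum-rate maximization in a downlink with $K$ base-stations, each having $M$ antennas and one power limit. There are $N$ single-antenna users with fixed cell assignments, and interference is treated as noise. For arbitrary weights, channels, spreading gains, and orthogonality factors, we compute an allocation within $\epsilon$ of the global optimum in time $(L+\log(1/\epsilon))^{O(KM^2)}$, where $L$ is the input length. This is polynomial in the number of users and in the number of digits of accuracy when $K$ and $M$ are fixed. For one cell with one antenna, the time is nearly linear in $N$. For $M=1$, the exponent $O(K)$ is optimal under the exponential time hypothesis. In contrast, reaching such accuracy is NP-hard in a single-cell uplink with individual power limits, and in a single-cell downlink with certain other concave utilities of the SINR.**

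## I. Introduction

In network utility maximization, transmission power is divided so as to maximize the sum of the users' utilities. A basic choice of utility is a weighted Shannon rate. It is concave in the signal to interference and noise ratio (SINR). However, Lee and Kwon [1] observed that, as a function of downlink power, it may be concave, convex, or inverse-S-shaped (IS-shaped), that is, first concave and then convex. The resulting problem is non-convex even in one cell.

Building on [2], [3], they gave a dual algorithm for one cell that loses at most the utility of one user. Related bounds on duality gaps appear in [4], [5]. Such a bound is weak when the power budget is fixed and the marginal utilities are uniformly bounded, since the total utility then stays bounded as users are added.

For general interference networks, sum-rate maximization is NP-hard [6], and global methods such as [7], [8] have no running time guarantee that is polynomial in the number of users. Efficient exact methods are known under additional assumptions, such as equal weights in a single-cell uplink [9], special gain matrices [10], or identical S-shaped utilities [11]. For non-identical S-shaped utilities, even one resource gives an NP-hard problem [12]. None of these results determines the complexity of the downlink with few base-stations and many users. To our knowledge, it was open even for the single cell of [1].

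In this paper, we determine it. A feasible solution is *$\epsilon$-optimal* if its value is within $\epsilon$ of the global maximum. We take $\epsilon$ to be a power of $1/2$, let $L$ be the bit length of the rational input, and write
$$B=L+\log_2(1/\epsilon).$$
The downlink has single-antenna users, fixed cell assignments, and one power limit per base-station, and interference is treated as noise. Our main results are the following.

- With $K$ cells and $M$ antennas per base-station, $\epsilon$-optimal powers and beams for the weighted sum rate can be found in time $B^{O(KM^2)}$ (Theorem 3).
- For $K=M=1$, the time is $N$ times a polynomial in $\log N$, $\log(1/\epsilon)$, and the bit length of one input number (Theorem 4).
- Under the exponential time hypothesis (ETH), the exponent must grow linearly in $K$ (Theorem 5).
- Unless P = NP, time $B^{O(1)}$ is impossible for the single-cell uplink with individual power limits (Theorem 6). It is also impossible for the single-cell downlink if $\log(1+\gamma)$ is replaced by the concave utility $1-e^{-\gamma}$ (Theorem 7).

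The algorithm rests on the IS shape. At some optimum, all but $KM^2$ users lie on the concave parts of their utilities, where prices determine their allocations. This leaves $O(KM^2)$ unknowns. All $N$ users may still be active, and eliminating their demands exactly can lead to equations of exponential degree. We instead replace each demand by a short piecewise polynomial with exponentially small error.

Several ingredients come from earlier work. Limiting the number of users in a convex region is a classical idea [13]. The count $M^2$ for active users appears in [14], and the form of the cheapest beam is standard [15]. Searching a low-dimensional space of multipliers is used for convex quadratic programs in [16]. Sums of algebraic functions in fixed dimension are optimized in [17], in time polynomial in $1/\epsilon$. The subdivision near singularities in Lemma 2 is the idea behind [18].

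Section II solves a basic optimization problem, and Section III applies the solution to the downlink. Section IV proves the hardness results, and Section V concludes.

## II. Basic Optimization Problem and Its Global Solution

There are $K$ resources and $N$ users, and user $i$ chooses $v_i\in\mathbb C^M$. Define the loads $Y_k$, the congestion levels $T_i$, and the shares $s_i$ by
$$Y_k(v)=\sum_{i}a_{ki}v_iv_i^\dagger,\qquad T_i(Y)=\nu_i+\sum_k\operatorname{tr}(G_{ik}Y_k),\qquad s_i(v)=\frac{|h_i^\dagger v_i|^2}{T_i(Y(v))}.$$
The data are rational, with $a_{ki}\ge0$, $\sum_ka_{ki}>0$, $\nu_i>0$, $G_{ik}\succeq0$, and $h_i\ne0$. The basic problem is
$$\begin{array}{ll}\text{maximize}&F(v)=\sum_{i=1}^Nf_i(s_i(v))\\ \text{subject to}&\operatorname{tr}Y_k(v)\le1,\quad k=1,\dots,K.\end{array}\tag{1}$$
We denote its optimal value by $F^o$ and put $r=KM^2$. For $M=1$, the number $|v_i|^2$ is simply the power of user $i$.

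We assume that the data are scaled so that $s_i(v)\le1$ for every feasible $v$, and that the utilities have the following properties.

(a) $f_i$ is continuously differentiable on $[0,1]$, $f_i(0)=0$, and $0\le f_i'\le H$, where $H$ is a known integer with $\log H\le L^{O(1)}$.

(b) For some $b_i\in[0,1]$, $f_i$ is concave on $[0,b_i]$ and convex on $[b_i,1]$.

(c) In time polynomial in $L$ and $m$, one can compute $b_i$ to within $2^{-m}$, and a piecewise polynomial that is uniformly within $2^{-m}$ of $f_i'$.

Property (b) covers concave, convex, and IS-shaped utilities. Piecewise polynomials always have explicitly listed rational breakpoints and coefficients. By increasing $H$, we may assume that it also bounds
$$2,\ N,\ K,\ M,\ a_{ki},\ \Big(\sum_ka_{ki}\Big)^{-1},\ \|h_i\|^{\pm1},\ \nu_i^{-1},\ \nu_i+\sum_k\operatorname{tr}G_{ik}.$$

We first bound the number of users on the convex parts.

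*Lemma 1:* Some optimal solution of (1) has $s_i>b_i$ for at most $r$ users.

*Proof:* An optimal $v$ exists by compactness. Let $J=\{i:s_i(v)>b_i\}$. For $i\in J$, replace $v_i$ by $\sqrt{\rho_i}\,v_i$, where
$$\rho_i\ge b_i/s_i(v),\qquad \sum_{i\in J}a_{ki}(\rho_i-1)v_iv_i^\dagger=0\quad\forall k.$$
These conditions define a bounded polytope that contains $\rho=\mathbf 1$, and they include at most $r$ real equations. On this polytope the loads are constant, so the shares in $J$ equal $\rho_is_i(v)\in[b_i,1]$ and $F$ is convex. Hence some vertex is optimal. At a vertex, at most $r$ of the inequalities are strict. ∎

We next describe how the other users respond to a price. Fix rationals $\eta,\delta\in(0,1)$ and $\tilde b_i\in[0,b_i]$, and define the demand
$$d_i(t)=\operatorname*{argmax}_{0\le s\le\tilde b_i}\{f_i(s)-\eta s^2-ts\}.\tag{2}$$

*Lemma 2:* In time polynomial in $L$ and the bit lengths of $\eta,\delta,\tilde b_i$, one can compute piecewise polynomials $\hat d_i,\hat q_i$ such that, for all $t\ge0$,
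$$d_i(t)\le\hat d_i(t)\le d_i(t)+\delta,\qquad|\hat q_i(t)-f_i(d_i(t))|\le\delta.$$

*Proof:* We drop the index $i$. The function $\phi(s)=f'(s)-2\eta s$ decreases at rate at least $2\eta$ on $[0,\tilde b]$, and $d(t)$ is the length of $\{s\in[0,\tilde b]:\phi(s)>t\}$. Thus $d$ is nonincreasing and $1/(2\eta)$-Lipschitz on $\mathbb R$. For $t\ge H$ it vanishes, and there we set $\hat d=\hat q=0$.

Let $\zeta=\delta/(6H+18)$. By (c), compute a piecewise polynomial $g$ on $[0,\tilde b]$ with $|g-\phi|\le2\eta\zeta$. Let $e(t)$ be the total length of $\{s:g(s)>t\}$. Then $d(t+2\eta\zeta)\le e(t)\le d(t-2\eta\zeta)$, so $|e-d|\le\zeta$.

Let $\Sigma\subset\mathbb C$ consist of the values of each piece $g_j$ at the endpoints of its interval and, if $g_j$ is nonconstant, at the complex zeros of $g_j'$. Consider a disc with real center that misses $\Sigma$. On this disc, the solutions of $g_j(s)=t$ are distinct holomorphic functions of $t$. As $t$ moves along the real diameter, real solutions stay real and never reach an endpoint. Hence, on the diameter, $e$ is a constant plus a fixed signed sum of these functions, and so it extends holomorphically to the disc. By Cauchy's bound on polynomial roots, the extension has modulus at most $R$ for $|t|\le4H$, where $R$ is computable and has polynomial bit length.

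Approximate the points of $\Sigma$ to within $\eta\zeta$. Starting from $[0,H]$, keep halving any interval whose length $\ell$ exceeds $2\eta\zeta$ and whose center is within $4\ell$ of an approximate point. At most $9|\Sigma|$ intervals are halved at each depth, so polynomially many intervals result.

On an interval with $\ell\le2\eta\zeta$, the function $d$ varies by at most $\zeta$, and we use an approximate value of $e$ as a constant. On any other interval, $e$ extends to the concentric disc of radius $3\ell$. Cauchy's estimate gives $|e^{(m+1)}|/(m+1)!\le R(2\ell)^{-m-1}$ on the interval. Interpolation at $m+1$ equally spaced nodes therefore has error at most $R2^{-m-1}$. Values of $e$ at the nodes are computed by real root isolation, and their errors are amplified by at most $(m+1)m^m$. Thus, with $m=O(\log(R/\zeta))$, we obtain in polynomial time a piecewise polynomial within $3\zeta$ of $d$. Adding $3\zeta$ gives $\hat d$, with $d\le\hat d\le d+6\zeta$.

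Finally, evaluating $\int_0^{\tilde b}\max\{\phi(s)-t,0\}\,ds$ in two ways gives
$$f(d(t))=\eta d(t)^2+t\,d(t)+\int_t^Hd(\tau)\,d\tau,\qquad 0\le t\le H.$$
Substituting $\hat d$ on the right defines $\hat q$, with error at most $6\zeta(H+3)=\delta$. ∎

We also need the cheapest way of obtaining a given share. For positive definite price matrices $\Lambda_1,\dots,\Lambda_K$, let
$$A_i=\sum_ka_{ki}\Lambda_k,\qquad\pi_i=\frac1{h_i^\dagger A_i^{-1}h_i},\qquad u_i=\pi_iA_i^{-1}h_i.$$
Then $h_i^\dagger u_i=1$, and every $W\succeq0$ satisfies
$$\operatorname{tr}(A_iW)\ge\pi_i\,h_i^\dagger Wh_i,\quad\text{with equality iff }W=(h_i^\dagger Wh_i)\,u_iu_i^\dagger.\tag{3}$$
This is the inequality $x^\dagger Xx\le\|x\|^2\operatorname{tr}X$ for $X=A_i^{1/2}WA_i^{1/2}$ and $x=A_i^{-1/2}h_i$.

From now on, take
$$\eta=\frac{\epsilon}{12H^4},\qquad\delta=\frac{\eta^5}{9H^9},\qquad \tilde b_i\ge b_i-\eta.$$
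By integrating the approximation in (c), we also obtain a piecewise polynomial $\hat f_i$ within $\delta$ of $f_i$.

Consider a set $J$ of at most $r$ users, numbers $s_i\in[0,1]$ for $i\in J$, and Hermitian matrices satisfying
$$Y_k\succeq0,\qquad\operatorname{tr}Y_k\le1,\qquad\eta I\preceq\Lambda_k\preceq(3H^2/\eta)I.\tag{4}$$
For $i\in J$, put $\hat s_i=s_i$. For $i\notin J$, put $t_i=\pi_iT_i(Y)$, $s_i=d_i(t_i)$, and $\hat s_i=\hat d_i(t_i)$. We call $(J,s_J,Y,\Lambda)$ a *candidate* if, in addition,
$$\sum_ia_{ki}\hat s_iT_i(Y)\,u_iu_i^\dagger\preceq Y_k+2\eta I\quad\forall k.\tag{5}$$
Its *score* is $\Phi=\sum_{i\in J}\hat f_i(s_i)+\sum_{i\notin J}\hat q_i(t_i)$, so that
$$\Big|\Phi-\sum_if_i(s_i)\Big|\le N\delta.\tag{6}$$

**Algorithm**

(i) Compute $\hat d_i$, $\hat q_i$, and $\hat f_i$ for every user.

(ii) Over all sets $J$, find a candidate whose score is within $\eta$ of the supremum.

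(iii) Set
$$v_i=\left(\frac{\hat s_iT_i(Y)}{1+2M\eta}\right)^{1/2}u_i,\tag{7}$$
and round the real and imaginary parts toward zero.

The next two lemmas justify restricting the search to candidates.

*Lemma 3:* Some candidate has $\Phi\ge F^o-3H^2\eta$.

*Proof:* Take $v^o$ from Lemma 1. Let $J=\{i:s_i(v^o)>b_i\}$ and $Y=Y(v^o)$. For matrix variables $W_i\succeq0$, write
$$s_i=h_i^\dagger W_ih_i/T_i(Y),\qquad Z_k=\sum_ia_{ki}W_i.$$
Consider the convex program
$$\begin{array}{ll}\text{maximize}&\Psi(W)=\sum_i\big(f_i(s_i)-\eta s_i^2\big)-\eta\sum_k\operatorname{tr}Z_k\\ \text{subject to}&s_i=s_i(v^o)\ \ (i\in J),\qquad s_i\le\tilde b_i\ \ (i\notin J),\\&Z_k\preceq Y_k+\eta I\quad\forall k.\end{array}$$
Obtain $W^0$ from the matrices $v_i^ov_i^{o\dagger}$ by scaling down, where necessary, to meet $s_i\le\tilde b_i$ for $i\notin J$. No share falls by more than $\eta$. Hence $W^0$ satisfies $Z_k\preceq Y_k$, and
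$$\Psi(W^0)\ge F^o-\eta(NH+N+K)\ge F^o-2H^2\eta.$$

The feasible set is compact, so there is an optimal solution $W$. The point $W^0$ satisfies Slater's condition for the constraints on the $Z_k$. Therefore there are multipliers $\Gamma_k\succeq0$ such that $W$ maximizes
$$\Psi+\sum_k\operatorname{tr}\big(\Gamma_k(Y_k+\eta I-Z_k)\big)$$
under the remaining constraints, with maximum value $\Psi(W)$. Evaluating at $W^0$ gives
$$\eta\sum_k\operatorname{tr}\Gamma_k\le\Psi(W)-\Psi(W^0)\le2H^2.$$
Thus $\Lambda_k=\Gamma_k+\eta I$ satisfies (4).

Up to a constant, the Lagrangian equals $\sum_i[f_i(s_i)-\eta s_i^2-\operatorname{tr}(A_iW_i)]$. By (3), $W_i=s_iT_i(Y)u_iu_i^\dagger$ for all $i$. By (2), $s_i=d_i(t_i)$ for $i\notin J$.

The condition number of $A_i$ is at most $3H^2/\eta^2$, so $\|u_i\|\le3H^3/\eta^2$. Replacing every $s_i$ by $\hat s_i$ therefore changes $Z_k$ by a matrix of norm at most $H^3\delta\cdot9H^6/\eta^4=\eta$. This proves (5). Finally, (6) gives $\Phi\ge\Psi(W)-N\delta\ge F^o-3H^2\eta$. ∎

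*Lemma 4:* For every candidate, the solution (7) is feasible and $F(v)\ge\Phi-5H^4\eta$.

*Proof:* By (5), $Y_k(v)\preceq(Y_k+2\eta I)/(1+2M\eta)$, and the right side has trace at most one. Moreover,
$$T_i(Y(v))\le T_i(Y)+2\eta H\le(1+2\eta H^2)\,T_i(Y).$$
Hence $s_i(v)\ge(1-4H^2\eta)\hat s_i\ge s_i-4H^2\eta$. The claim follows from (a) and (6). ∎

To carry out step (ii), we use the following result [19, Ch. 13].

*Fact 1:* Given $p\ge2$ integer polynomials in $n$ variables, of degree at most $d\ge 2$ and with coefficients of at most $m$ bits, one can list all their sign patterns on $\mathbb R^n$ in time $m^{O(1)}(pd)^{O(n)}$. Each pattern comes with an algebraic point that realizes it, given by a univariate representation.

*Theorem 1:* Under (a)–(c), the algorithm finds a rational $\epsilon$-optimal solution of (1) in $B^{O(KM^2)}$ bit operations.

*Proof:* By Lemmas 3 and 4, the loss before rounding is at most $(3H^2+1+5H^4)\eta\le\epsilon/2$. Rounding toward zero preserves feasibility. Since $F$ is $H^{O(1)}$-Lipschitz on the feasible set, $B^{O(1)}$ digits keep the further loss below $\epsilon/2$.

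For the running time, fix one of the at most $(N+1)^r$ sets $J$. There are at most $3r$ real unknowns. On the region (4), the polynomial $\Delta_i=h_i^\dagger\operatorname{adj}(A_i)h_i$ is positive, and
$$t_i=T_i(Y)\det(A_i)/\Delta_i,\qquad u_i=\operatorname{adj}(A_i)h_i/\Delta_i.$$
The pieces of $\hat d_i,\hat q_i,\hat f_i$ in use are determined by the signs of $T_i(Y)\det A_i-c\Delta_i$ for $i\notin J$ and of $s_i-c$ for $i\in J$, where $c$ ranges over the breakpoints. There are $B^{O(1)}$ such polynomials, and Fact 1 lists their $B^{O(r)}$ sign patterns.

Fix a pattern. Then $\Phi$ and the entries in (5) are rational functions whose common denominator is a product of powers of the $\Delta_i$. Their degrees and coefficient lengths are $B^{O(1)}$, so they can be expanded in time $B^{O(r)}$. A Hermitian matrix $X$ is positive semidefinite if and only if all coefficients of $\det(X+zI)$ are nonnegative. Thus the pattern, (4), (5), and a rational lower bound on $\Phi$ together form $B^{O(1)}$ polynomial sign conditions of degree $B^{O(1)}$.

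Fact 1 decides whether these conditions have a solution, and produces one, in time $B^{O(r)}$. Bisection on the lower bound completes step (ii) in $B^{O(1)}$ rounds. Evaluating (7) at the resulting algebraic point to the required precision also takes time $B^{O(r)}$. ∎

With one scalar resource and constant congestion levels, (1) includes the problem of [1]:
$$\text{maximize }\sum_if_i(p_i)\quad\text{subject to }\sum_ip_i\le1,\ \ p_i\ge0.\tag{8}$$
This problem reduces exactly to one variable. For $y,z\in[0,1]$, define
$$V(y)=\max\Big\{\sum_if_i(x_i):0\le x_i\le b_i,\ \sum_ix_i\le y\Big\},$$
$$E_i(z)=\min_{0\le x\le1-z}\{f_i(x+z)-f_i(x)\},\qquad E(z)=\max_iE_i(z).$$
Here $V$ is the value of a concave allocation problem, and $E_i(z)$ is the gain that user $i$ is guaranteed from $z$ extra units.

*Theorem 2:* Under (a) and (b), the optimal value of (8) is
$$F^o=\max_{0\le z\le1}\{V(1-z)+E(z)\}.\tag{9}$$

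*Proof:* Take an allocation attaining $V(1-z)$, and give $z$ more units to a user attaining $E(z)$. This shows that $F^o\ge V(1-z)+E(z)$.

Conversely, by Lemma 1, some optimal $p$ has $p_k>b_k$ for at most one $k$. If there is no such $k$, take $z=0$. Otherwise, let $t=f_k'(p_k)$, and let $x\le b_k$ be the least point with $f_k'(x)\le t$. Then $f_k'\le t$ on $[x,p_k]$ and $f_k'\ge t$ elsewhere. Among all intervals of length $z=p_k-x$, this interval therefore has the least integral of $f_k'$. Hence $E_k(z)=f_k(p_k)-f_k(x)$. Lowering $p_k$ to $x$ now shows that $V(1-z)\ge F^o-E_k(z)$. ∎

## III. Downlink Power Allocation and Beamforming

User $i$ is served by base-station $c(i)$ with beam $v_i\in\mathbb C^M$. A beam $v$ sent by base-station $k$ reaches user $i$ with power $v^\dagger R_{ik}v$, where $R_{ik}$ is the outer product of the channel vector with itself and $R_{ic(i)}\ne0$. For $M=1$, $R_{ik}$ is the path gain. Writing $x_{ij}=v_j^\dagger R_{ic(j)}v_j$, the SINR is
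$$\gamma_i=\frac{n_ix_{ii}}{\theta_i\sum_{j\ne i,\,c(j)=c(i)}x_{ij}+\sum_{c(j)\ne c(i)}x_{ij}+\sigma_i},\tag{10}$$
where $n_i>0$ is the spreading gain, $\theta_i\ge0$ is the orthogonality factor, and $\sigma_i>0$ is the noise power. The choice $n_i=\theta_i=1$ gives the usual model without spreading. After the power limits are absorbed into the $R_{ik}$, the problem for weights $w_i>0$ is
$$\begin{array}{ll}\text{maximize}&\sum_iw_i\log(1+\gamma_i)\\ \text{subject to}&\sum_{c(i)=k}\|v_i\|^2\le1,\quad k=1,\dots,K.\end{array}\tag{11}$$
Unlike in [1], the intercell interference is part of the optimization.

*Theorem 3:* For all rational data, an $\epsilon$-optimal solution of (11) can be computed in $B^{O(KM^2)}$ bit operations.

*Proof:* Let $a_{ki}=1$ if $c(i)=k$, and $a_{ki}=0$ otherwise. Let $\bar T_i$ be the denominator of (10) plus $\theta_ix_{ii}$. It is an affine function of the loads, of the form required in Section II. With $g_i=\operatorname{tr}R_{ic(i)}$, define
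$$s_i=\frac{\sigma_i+\theta_ig_i}{g_i}\cdot\frac{x_{ii}}{\bar T_i},\qquad\alpha_i=\frac{n_ig_i}{\sigma_i+\theta_ig_i},\qquad\beta_i=\frac{\theta_ig_i}{\sigma_i+\theta_ig_i}<1.$$
If $h_i$ is a nonzero column of $R_{ic(i)}$, then $R_{ic(i)}$ is a positive rational multiple of $h_ih_i^\dagger$. Hence $s_i$ is a share as in (1). On the feasible set, $x_{ii}\le g_i$ and $\bar T_i\ge\sigma_i+\theta_ix_{ii}$, so $s_i\le1$. Moreover,
$$\gamma_i=\frac{\alpha_is_i}{1-\beta_is_i}.\tag{12}$$
The utility of user $i$ is therefore $f_i(s_i)$, where
$$f_i(s)=w_i\log\frac{1+(\alpha_i-\beta_i)s}{1-\beta_is},\qquad f_i'(s)=\frac{w_i\alpha_i}{(1+(\alpha_i-\beta_i)s)(1-\beta_is)}.\tag{13}$$

Both factors in the last denominator are at least $1-\beta_i$, which gives (a). Property (b) holds with $b_i=0$ if $\alpha_i\le\beta_i$, and with $b_i=1$ if $\beta_i=0$. In the remaining case, the denominator is a concave parabola, and $b_i$ is the point of $[0,1]$ nearest to its vertex. In all cases $b_i$ is rational.

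For (c), split $[0,1]$ into polynomially many intervals on which each factor varies by a ratio of at most two, and truncate the geometric series of its reciprocal. Theorem 1 now applies. ∎

Now let $K=M=1$. Scaling all powers up increases every SINR, so some optimum uses the whole budget. Also, $s_i\ge p_i=|v_i|^2$, with equality at full power. Hence it suffices to solve (8) with the utilities (13). This is the problem simulated in [1], with weights added.

*Theorem 4:* Let $K=M=1$, and suppose that each input number has at most $\ell$ bits. Then an $\epsilon$-optimal solution of (11) can be computed in $N\,(\ell+\log N+\log(1/\epsilon))^{O(1)}$ bit operations.

*Proof:* Write "poly" for $(\ell+\log N+\log(1/\epsilon))^{O(1)}$. We can take $\log H\le$ poly, and we keep $\eta=\epsilon/(12H^4)$. We approximate the two terms of (9) and then combine them.

*The function $E$.* By (13), $f_i'$ is either monotone or symmetric about $b_i$. The minimum defining $E_i(z)$ is therefore attained at the point $x$ of $[0,1-z]$ nearest to $b_i-z/2$. The intervals $[x,x+z]$ are nested, so $E_i$ is nondecreasing and $H$-Lipschitz. It has at most two pieces, each equal to $w_i$ times the logarithm of a rational function of degree at most two. Differentiation shows that $[0,1]$ splits into $O(1)$ computable intervals on each of which $E_i-E_j$ is monotone.

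Label each point of a uniform grid, of spacing $\eta/H$, with the least index that attains $E$ there. Any two labels alternate $O(1)$ times. By the bound for Davenport–Schinzel sequences of fixed order [20], the labels form $O(N\log 2N)$ runs.

We compute the runs by dividing the users into halves and merging the two results. On each overlap of two runs, we use bisection within the $O(1)$ monotone intervals. A comparison asks for the sign of $w\log A-w'\log A'$, with $w,w',A,A'$ positive rationals. If these have at most $m$ bits, the expression is zero or has modulus at least $2^{-O(m^3)}$ [21]. Thus each comparison is decided exactly in poly time.

Replacing each $f_k$ by a piecewise polynomial approximation now gives, in time $N\cdot$poly, a piecewise polynomial $\hat E$. Each of its pieces has a label $k$ such that $|\hat E-E_k|\le\eta$ and $E_k\ge E-\eta$ on that piece. Choose $\rho\le\eta$, with poly bits, smaller than the length of every piece.

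*The demands.* Apply Lemma 2 with $\tilde b_i=b_i$ and $\delta=\rho/(2N)$. Its construction uses only $f_i$ and $H$, so it takes poly time per user. Let $D=\sum_id_i$. Round all coefficients to a sufficiently fine common binary precision, and sweep through the sorted breakpoints. In time $N\cdot$poly, this gives piecewise polynomials on $[0,H]$ with
$$|\hat D-D|\le\rho,\qquad\Big|\hat Q-\sum_if_i(d_i)\Big|\le\rho.$$

*The search.* We solve, to within $\eta$, the problem
$$\text{maximize }\hat Q(t)+\hat E(z)\quad\text{subject to }|\hat D(t)+z-1|\le\rho,\ \ t\in[0,H],\ z\in[0,1].\tag{14}$$
For a piece $[t',t'']$, any feasible $z$ is within $2\rho$ of $[1-D(t'),1-D(t'')]$. Using $\hat D$, we list all pieces of $\hat E$ that contain such a $z$, and only pieces within $4\rho$ of this interval. These intervals have disjoint interiors, and the pieces of $\hat E$ are longer than $\rho$. Hence only $N\cdot$poly pairs of pieces are listed. Each pair gives a polynomial problem in two variables, which Fact 1 and bisection solve in poly time.

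*Accuracy.* Let $z^o$ attain (9). Take $t=0$ if $D(0)\le1-z^o$, and otherwise take $t$ with $D(t)=1-z^o$. The demands $d_i(t)$ then maximize $\sum_i(f_i(x_i)-\eta x_i^2)$ under the constraints defining $V(1-z^o)$. Thus $\sum_if_i(d_i(t))\ge V(1-z^o)-\eta$. With $z=1-D(t)\ge z^o$, we see that (14) has value at least $F^o-4\eta$.

Conversely, let $(t,z)$ be the computed solution, with label $k$. Since $D(t)+z\le1+2\rho$, we can lower the numbers $d_i(t)$ and $z$, by at most $3\rho$ in total, to nonnegative rationals $x_i$ and $z'$ whose sum is at most one. Allocate $x_i$ to each user and $z'$ more to user $k$. The total utility is at least
$$\sum_if_i(x_i)+E_k(z')\ge\hat Q(t)+\hat E(z)-(2+3H)\eta\ge F^o-(7+3H)\eta\ge F^o-\epsilon.\qquad∎$$

## IV. Hardness Results

All three reductions below start from Subset Sum. Given positive integers $a_1,\dots,a_m$ with total $R\ge2$ and a positive integer target $t\le R$, it asks whether some subset sums to $t$. The reductions use exponentially small $\epsilon$, so they concern the same notion of accuracy as Theorem 3.

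ETH asserts that, for some $c>0$, 3-SAT with $n$ variables cannot be solved in time $O(2^{cn})$. By the sparsification lemma [22] and the textbook reduction, it implies that for some $c_0>0$, Subset Sum with $O(m)$-bit numbers cannot be solved in time $O(2^{c_0m})$. Our first reduction divides the input into groups, as in [23].

*Theorem 5:* Under ETH, there is $c>0$ such that, for every fixed $K\ge2$, no algorithm finds $\epsilon$-optimal solutions of (11) in time $O(B^{cK})$. This holds even for $M=1$ and $n_i=\theta_i=1$.

*Proof:* Let $q=\lfloor K/2\rfloor$, leaving one cell empty if $K$ is odd. Divide the $a_i$ into $q$ groups of size at most $\lceil m/q\rceil$. Let $\mathcal V_j\subset[0,1]$ consist of the subset sums of group $j$ divided by $R$, and put $\bar t=t/R$. Let $\tau\in(0,1)$ be small. Implied constants may depend on $K$, and all gains not specified below are zero.

Each cell $j\le q$ has one user, with weight $4/\tau^2$ and noise $1$. Its gain is $\tau$ from its own base-station and $\tau/4$ from each of the others among the first $q$. Let $P_j$ be the power of base-station $j$, and let $S=\sum_{j\le q}P_j$. The total utility of these users is
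$$\frac4{\tau^2}\sum_{j\le q}\log\Big(1+\frac{\tau P_j}{1+\tau(S-P_j)/4}\Big)=\frac{4S}\tau-\sum_{j\le q}P_j^2-S^2+O(\tau).$$

Cell $q+j$ has one user for each $y\in\mathcal V_j$. This user has weight $2/\tau^3$, own gain $1$, noise $1+\tau^3y^2$, and gain $\tau^3(4/\tau-2y-2\bar t)\ge0$ from base-station $j$. Its noise plus intercell interference is $1+\tau^3\ell_y$, where
$$\ell_y=(4/\tau-2y-2\bar t)P_j+y^2\le5/\tau.$$
Base-station $q+j$ affects no other cell. For given $P_j$, its problem has the form (8) with $\alpha_i=\beta_i$, so the utilities are convex. It is therefore optimal to give the whole budget to one user, which yields
$$\max_y\frac2{\tau^3}\log\Big(1+\frac1{1+\tau^3\ell_y}\Big)=\frac{2\log2}{\tau^3}-\min_y\ell_y+O(\tau).$$

Adding over all cells, we obtain
$$F^o=\frac{2q\log2}{\tau^3}+\bar t^{\,2}-\min_{P\in[0,1]^q,\ y_j\in\mathcal V_j}\Big[(S-\bar t)^2+\sum_j(P_j-y_j)^2\Big]+O(\tau).$$
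If the target is attainable, the minimum is zero. Otherwise $|\sum_jy_j-\bar t|\ge1/R$ for every choice, and the Cauchy–Schwarz inequality shows that the minimum is at least $1/((q+1)R^2)$. Taking $\tau$ and $\epsilon$ to be small multiples of $R^{-2}$ distinguishes the two cases.

Here $B\le2^{m/q}m^{O(1)}$ and $K\le3q$. Time $O(B^{cK})$ would therefore solve Subset Sum in time $2^{3cm}m^{O(1)}$, which is impossible for $c=c_0/4$. ∎

We next consider the single-cell uplink. In terms of the received powers $x_i$, the problem is
$$\text{maximize }F(x)=\sum_iw_i\log\Big(1+\frac{x_i}{1+\sum_{j\ne i}x_j}\Big)\quad\text{subject to }0\le x_i\le\bar x_i.\tag{15}$$
On-off power control is optimal here [3], and the case of equal weights is solved by sorting [9].

*Theorem 6:* Unless P = NP, no algorithm finds $\epsilon$-optimal solutions of (15) in time $B^{O(1)}$.

*Proof:* Let $T=1+\sum_jx_j$ and $\psi(s)=-\log(1-s)$. Then $TF=\sum_iw_iT\psi(x_i/T)$ is a sum of perspectives of convex functions, so it is convex. Hence $F$ has convex sublevel sets, and some vertex of the box is optimal.

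We decide whether some subset of a prescribed size $n$ sums to $t$. This suffices, since all $n\le m$ can be tried. Let $D=3R^2$ and $y_i=D+a_i$. For a subset $A$, put
$$S=\sum_Ay_i,\qquad Q=\sum_Ay_i^2,\qquad S_0=Dn+t,\qquad Q_0=D^2n+2Dt.$$
With $\mu=|A|-n$ and $\nu=\sum_Aa_i-t$, we have
$$S-S_0=D\mu+\nu,\qquad Q-Q_0=D^2\mu+2D\nu+\sum_Aa_i^2.$$
Note that $|\nu|\le R$ and $\sum_Aa_i^2\le R^2$. If $\mu\ne0$, both differences have the sign of $\mu$. If $\mu=0$ and $\nu\ne0$, both have the sign of $\nu$. Thus $(S-S_0)(Q-Q_0)$ is zero when $A$ is a solution, and is at least one otherwise.

Let $c_i=Q_0y_i+S_0y_i^2$, and create users $0,1,\dots,m$ with
$$\bar x_0=\tau^4,\quad w_0=\tau^{-4},\qquad\bar x_i=\tau y_i,\quad w_i=\frac{y_i+\tau^2c_i/2}{y_i+\tau y_i^2/2+\tau^2y_i^3/3}.$$
In this proof, $O(\cdot)$ hides factors polynomial in $R$. At a vertex where user $0$ is off, $F=O(\tau)$. If exactly the users in $A\cup\{0\}$ are on, then $T=1+\tau S+\tau^4$, and expanding $\psi$ gives
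$$w_0T\psi(\bar x_0/T)=1+O(\tau^4),\qquad w_iT\psi(\bar x_i/T)=\tau y_i+\frac{\tau^3}2(c_i-y_i^2S)+O(\tau^4).$$
Summing and dividing by $T$, we get
$$F=1+\frac{\tau^3}2\big[S_0Q_0-(S-S_0)(Q-Q_0)\big]+O(\tau^4).$$
Take $\tau=R^{-C}$ for a large constant $C$, and $\epsilon$ between $\tau^3/16$ and $\tau^3/8$. The value of an $\epsilon$-optimal solution then decides the instance. ∎

Finally, concavity in the SINR is not what makes the downlink tractable. Let $U$ be a fixed, four times continuously differentiable function on $[0,\infty)$ with $U(0)=0$ and $U'>0$, and put $\varphi=(U')^{-1/2}$. For the Shannon rate, $\varphi=\sqrt{1+\gamma}$ is concave. For $U=1-e^{-\gamma}$, $\varphi=e^{\gamma/2}$ is strictly convex.

*Theorem 7:* Replace $\log(1+\gamma_i)$ by $U(\gamma_i)$ in (11).

1. If $\varphi$ is concave, then (b) holds for all system parameters. Hence Theorem 3 remains valid whenever (a) and (c) hold.
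2. Suppose that $U''(0)<0$, that $\varphi''(0)>0$, and that the first three derivatives of $U$ at zero are rational. Unless P = NP, no algorithm finds $\epsilon$-optimal solutions in time $B^{O(1)}$, even for $K=M=1$.

*Proof:* By (12),
$$f_i'(s)^{-1/2}=(w_i\alpha_i)^{-1/2}(1-\beta_is)\,\varphi\Big(\frac{\alpha_is}{1-\beta_is}\Big).$$
If $\varphi$ is concave, so is this perspective. Then $f_i'$ is first nonincreasing and then nondecreasing, which proves the first part.

For the second part, we may rescale the weights and spreading gains so that $U(\gamma)=\gamma-\gamma^2/2+\kappa\gamma^3/6+O(\gamma^4)$. Then $\lambda=1-2\kappa/3=\frac43\varphi''(0)$ is positive. For $n$ near $2$,
$$\frac1nU\Big(\frac{ns}{1-s}\Big)=s+\Big(1-\frac n2\Big)s^2+\Big(1-n+\frac{\kappa n^2}6\Big)s^3+O(s^4).$$
Discard any $a_i>t$, and let $y_i=a_i/t$. Choose
$$\theta_i=1,\quad g_i=\tau,\quad\sigma_i=1-\tau,\quad n_i=2-4\lambda\tau y_i,\quad w_i=(1-\lambda\tau^2y_i^2)/n_i.$$
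As before, we may assume that $\sum_ip_i=1$. Substituting $s=\tau p_i$ gives
$$F=\tau-\lambda\tau^3\sum_ip_i(p_i-y_i)^2+O(m\tau^4).$$

If the target is attainable, the last sum can be made zero. Otherwise, rounding each $p_i$ to the nearer of $0$ and $y_i$ changes the total power by at least $1/t$. Some $p_i$ is then at distance at least $1/(mt)$ from both, so the sum is at least $(mt)^{-3}$. Take $\tau$ to be a small multiple of $m^{-4}t^{-3}$, and $\epsilon$ of order $\tau^4$. The value of the sum at an $\epsilon$-optimal solution then decides the instance. ∎

## V. Conclusion

For a fixed number of cells and antennas, the downlink weighted sum-rate problem (11) can be solved globally in time polynomial in the input length and the number of digits of accuracy. For one cell with one antenna, the time is nearly linear in the number of users. The result uses both the IS shape identified in [1] and the small number of power constraints, and Section IV shows that losing either can make a single cell NP-hard. Under ETH, the linear dependence of the exponent on $K$ is optimal for $M=1$. We do not know whether the factor $M^2$ is necessary. Our bounds are worst-case complexity results: the algorithms have not been implemented, and the multi-cell algorithm is unlikely to be practical in its present form.

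## References

[1] J.-W. Lee and J.-A. Kwon, "Downlink power allocation for wireless systems through network utility maximization," in *APCC*, 2008.

[2] J.-W. Lee, R. R. Mazumdar, and N. B. Shroff, "Downlink power allocation for multi-class wireless systems," *IEEE/ACM Trans. Networking*, vol. 13, 2005.

[3] K. Kumaran and L. Qian, "Uplink scheduling in CDMA packet-data systems," in *IEEE Infocom*, 2003.

[4] M. Udell and S. Boyd, "Bounding duality gap for separable problems with linear constraints," *Comput. Optim. Appl.*, vol. 64, 2016.

[5] S. S. Dey and J. Xu, "Asymptotically strong dual of smooth nonconvex problems: A smooth Shapley-Folkman perspective," arXiv:2601.19003, 2026.

[6] Z.-Q. Luo and S. Zhang, "Dynamic spectrum management: Complexity and duality," *IEEE J. Sel. Topics Signal Process.*, vol. 2, 2008.

[7] L. P. Qian, Y. J. Zhang, and J. Huang, "MAPEL: Achieving global optimality for a non-convex wireless power control problem," *IEEE Trans. Wireless Commun.*, vol. 8, 2009.

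[8] L. Liu, R. Zhang, and K.-C. Chua, "Achieving global optimality for weighted sum-rate maximization in the K-user Gaussian interference channel with multiple antennas," arXiv:1202.2231, 2012.

[9] H. Inaltekin and S. V. Hanly, "Optimality of binary power control for the single cell uplink," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[10] L. Zheng and C. W. Tan, "Maximizing sum rates in cognitive radio networks: Convex relaxation and global optimization algorithms," *IEEE J. Sel. Areas Commun.*, vol. 32, 2014.

[11] J. Fravel, R. Hildebrand, and L. Travis, "Continuous equality knapsack with probit-style objectives," arXiv:2211.02237, 2022.

[12] S. Ağralı and J. Geunes, "Solving knapsack problems with S-curve return functions," *European J. Oper. Res.*, vol. 193, 2009.

[13] W. Ginsberg, "The multiplant firm with increasing returns to scale," *J. Economic Theory*, vol. 9, 1974.

[14] W. Yu and W. Rhee, "Degrees of freedom in wireless multiuser spatial multiplex systems with multiple antennas," *IEEE Trans. Commun.*, vol. 54, 2006.

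[15] E. Björnson, M. Bengtsson, and B. Ottersten, "Optimal multiuser transmit beamforming: A difficult problem with a simple solution structure," *IEEE Signal Process. Mag.*, vol. 31, 2014.

[16] N. Megiddo and A. Tamir, "Linear time algorithms for some separable quadratic programming problems," *Oper. Res. Lett.*, vol. 13, 1993.

[17] A. Vigneron, "Geometric optimization and sums of algebraic functions," *ACM Trans. Algorithms*, vol. 10, 2014.

[18] Y. Yomdin, "Analytic reparametrization of semi-algebraic sets," *J. Complexity*, vol. 24, 2008.

[19] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

[20] M. Sharir and P. K. Agarwal, *Davenport–Schinzel Sequences and Their Geometric Applications*. Cambridge University Press, 1995.

[21] A. Baker and G. Wüstholz, "Logarithmic forms and group varieties," *J. Reine Angew. Math.*, vol. 442, 1993.

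[22] R. Impagliazzo, R. Paturi, and F. Zane, "Which problems have strongly exponential complexity?" *J. Comput. Syst. Sci.*, vol. 63, 2001.

[23] M. Pătraşcu and R. Williams, "On the possibility of faster SAT algorithms," in *ACM-SIAM SODA*, 2010.
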